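# Compact Formulations for Intersections of Continuous Mixing Sets with a Small Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the intersection set of Conforti, Di Summa and Wolsey, written with a capacity $C>0$,

$$X^{\mathrm I}=\{(\sigma,r,y)\in\mathbb R^n_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ \sigma_k+r_t+Cy_t\ge b_{kt},\ 1\le k,t\le n\},$$

and its version with flows. Their formulations list the fractional parts that occur at the vertices, and this list can be exponential. We ask whether a long list is an obstacle for typical data. Let $\mathrm{gap}(b)$ be the smallest positive slack on a minimal face of the system $\sigma_k+u_t\ge b_{kt}$. For rational data we prove that both convex hulls have compact extended formulations whenever $\mathrm{gap}(b)\ge\Gamma_1n^{10}C$, where $\Gamma_1$ is an absolute constant. Every $b$ satisfies this condition for all sufficiently small $C$. For $C=1$ it holds with probability tending to one when the integer parts of $b$ are independent and uniform in $\{1,\dots,M\}$, $M\ge n^{3n}$, whatever the fractional parts are. It is compatible with exponentially long lists.

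**Keywords:** integer programming, mixing sets, extended formulations.

## 1 Introduction

The continuous mixing set was introduced by Miller and Wolsey [7], and Van Vyve [9] described its convex hull in the original space. Conforti, Di Summa and Wolsey [2] intersected several such sets, obtaining the *intersection set* $X^{\mathrm I}$:

$$\sigma_k+r_t+Cy_t\ge b_{kt}\ \text{ for all }k,t,\qquad \sigma,r,y\ge\mathbf 0,\quad y\text{ integer}.\tag{1}$$

They also added flows to a single continuous mixing set. Combining the two operations gives the set $X^{\mathrm{IF}}$:

$$\sigma_k+r_t+x_t\ge b_{kt},\quad x_t\le Cy_t\ \text{ for all }k,t,\qquad \sigma,r,x,y\ge\mathbf 0,\quad y\text{ integer}.\tag{2}$$

Here $C>0$ and $b$ are rational, and $b$ has at most $n$ rows and $n$ columns. One can scale to $C=1$, as is done in [2]. An extended formulation is *compact* if its encoding size is polynomial in that of the data. We write $f(a)=a-\lfloor a\rfloor$.

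The formulations of [2] use a list of the fractional parts taken at the vertices. The list is short when $b_{kt}=b_t-b_k$, while for a specially constructed $b$ it is exponential. Conforti, Di Summa, Eisenbrand and Wolsey [1] extended the method to all mixed-integer systems of difference constraints, with a size that again grows with the list. Later work gives descriptions in the original space for subclasses, such as those of Di Summa and Wolsey [3] and of Yu and Küçükyavuz [10]. Zambelli [11] solves the optimization problem in strongly polynomial time. None of this provides a compact formulation when the list is long.

Both matrices considered in [2] are very special, so we ask what happens for a typical one. *Is the list long, and if so, can the polyhedron still have a compact formulation?* For random matrices with large entries we answer yes to both questions.

The relevant parameter does not involve fractional parts. The minimal faces of

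$$E(b)=\{(\sigma,u):\sigma_k+u_t\ge b_{kt}\text{ for all }k,t\}$$

are lines. Let $\mathrm{gap}(b)$ be the smallest positive slack of an inequality on one of these lines, or $+\infty$ if there is no positive slack. Every such slack is an alternating sum of entries of $b$ along a cycle. Our main result is that $\mathrm{conv}(X^{\mathrm I})$ and $\mathrm{conv}(X^{\mathrm{IF}})$ have compact extended formulations whenever

$$\mathrm{gap}(b)\ge\Gamma_1n^{10}C,\tag{3}$$

where $\Gamma_1$ is an absolute constant.

Since $\mathrm{gap}(b)>0$, this covers every $b$ once the capacity is small enough. The gap is infinite for the difference set and for the continuous mixing set with flows, so the compactness results of [2] for these two sets are special cases. Our polynomial is much larger than theirs. We make no claim when (3) fails, as it does for the exponential example of [2] with $C=1$.

Under (3) every linear function is optimized on a corner relaxation, as in Gomory's asymptotic theorem [4]. Each corner has a short list, but there may be exponentially many corners, so we cannot take their union. We use instead a single set of variables for all corners, obtained by linearizing valid inequalities in the manner of Sherali and Adams [8]. Mixing different corners creates errors, and we show that the slack separating the corners pays for them. The idea of absorbing signed errors in a large nonnegative term also appears in the work of Hrubeš [5].

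In Sect. 2 we describe the corners of a general system of difference constraints. The formulation is built in Sect. 3 and proved exact in Sect. 4. In Sect. 5 we apply it to (1) and (2). Section 6 gives explicit and random matrices that satisfy (3) and have long lists.

## 2 Dual Network Sets and Their Corners

Let $(V,A)$ be a connected digraph with $\nu$ nodes and $m\ge1$ arcs. Connectivity and paths ignore the directions of the arcs. Given a nonempty set $J\subseteq V$ of *integer nodes*, consider a nonempty set

$$X=\{x\in\mathbb R^V:\ x_v-x_u\ge\ell_e\ \ (e=uv\in A),\quad x_j\in\mathbb Z\ \ (j\in J)\}.$$

The $\ell_e$ are rational with common denominator $D$. Let $P$ be the linear relaxation. By Meyer's theorem [6], $\mathrm{conv}(X)$ is a polyhedron with the same recession cone as $P$.

A point of $P$ is *basic* if its tight arcs form a connected spanning subgraph, that is, if it lies on a minimal face. The differences of its coordinates are then multiples of $1/D$. Let $\mathrm{gap}(X)$ be the smallest positive slack at a basic point. The *corner* $X_p$ of a basic point $p$ is obtained from $X$ by keeping only the arcs tight at $p$.

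The first lemma is the rounding argument behind [1, 2], written with integrals.

**Lemma 1.** *Let $\zeta_u:\mathbb R\to\mathbb R$, $u\in V$, be step functions with $\zeta_u(\theta+1)=\zeta_u(\theta)+1$. Assume that $\zeta_v(\theta)\ge\zeta_u(\theta+\ell_e)$ for $e=uv\in A$, and that $\zeta_j$ is constant on $[0,1)$ for $j\in J$. Then $\bar x=\int_0^1\zeta$ is a convex combination of points $x\in X$ with $x_j\in\{\lfloor\bar x_j\rfloor,\lceil\bar x_j\rceil\}$ for all $j\in J$.*

*Proof.* For $\eta\in[0,1)$ put $x^\eta_u=\int_0^1\lfloor\zeta_u(\theta)+\eta\rfloor\,d\theta$. Shifting the interval of integration by $\ell_e$ adds $\ell_e$ to this integral, so $x_v^\eta\ge x_u^\eta+\ell_e$. Also $x_j^\eta=\lfloor\bar x_j+\eta\rfloor$ for $j\in J$. There are finitely many distinct points $x^\eta$, and their average over $\eta$ is $\bar x$. □

**Corollary 2.** *Imposing integer lower or upper bounds on the variables $x_j$, $j\in J$, commutes with taking the convex hull.*

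*Proof.* Given a convex combination $\sum_i\beta_ix^i$ of points of $X$ that satisfies the bounds, apply Lemma 1 to $\zeta_u(\theta)=\sum_i\beta_i\lfloor x^i_u+\theta\rfloor$. □

Define

$$S=\{(q,d):\ q\text{ basic},\ d\in[0,\nu]^V,\ q+d\in X_q\}.$$

If $\mathrm{gap}(X)\ge\nu$, then $q+d\in X$ for all $(q,d)\in S$.

**Lemma 3.** *Assume $\mathrm{gap}(X)\ge\nu$, and let the basic point $p$ minimize $cx$ over $P$. Then the minima of $cx$ over $X_p$ and over $X$ coincide, and are attained at a point $q+d$ with $(q,d)\in S$.*

*Proof.* Let $p+d\in X_p$, so that $d_v\ge d_u$ on all arcs $uv$ tight at $p$. Suppose that two consecutive values taken by $d$ differ by at least 1, and let $U$ be the set of nodes above this jump. No tight arc leaves $U$, so $\sum_{u\in U}c_u\ge0$ by the optimality of $p$. Subtracting 1 on $U$ keeps the point in $X_p$, does not increase its cost, and reduces $\max d-\min d$ by 1.

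We may therefore restrict to $\max d-\min d\le\nu$. Since $c\mathbf 1=0$, integer translations reduce the problem to a compact set, and the minimum over $X_p$ is attained. Replacing $p$ with $q=p+(\min d)\mathbf 1$ puts the minimizer in the required form. It lies in $X\subseteq X_p$. □

From now on $p$ is a basic point, $H$ is its set of tight arcs, and $\lambda^*_{ij}=f(p_j-p_i)$. Let $\psi(\theta)=\frac12-f(\theta)$.

For $J'\subseteq J$, the points $p_j$, $j\in J'$, cut the circle $\mathbb R/\mathbb Z$ into the *cells* of $J'$. If there is at most one distinct such point, the only cell is the circle itself. Otherwise each cell has the form $I=[p_i,p_i+\lambda^*_{ij})$ with $\lambda^*_{ij}>0$. We then fix such nodes $i,j\in J'$ and call them the *ends* of $I$. We write $|I|$ for the length of $I$, $\mathrm{mid}(I)$ for its midpoint, and $\psi_j^I$ for the average of $\psi(\theta-p_j)$ on $I$.

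A *flow* is a family $w=(w_e)_{e\in H}$ of nonnegative step functions on the circle. Let $\partial_uw$ be inflow minus outflow at node $u$. The *demand* of $w$ consists of the functions $\partial_uw$, $u\notin J$, and the numbers $\int\partial_jw$, $j\in J$. Its *cost* is

$$\gamma(w)=\sum_{j\in J}\int\partial_jw(\theta)\,\psi(\theta-p_j)\,d\theta .$$

**Lemma 4.** *If $p$ minimizes $cx$ over $P$, there is a flow $w$, constant on the cells of $J$, such that $\partial_uw\equiv c_u$ for $u\notin J$, $\int\partial_jw=c_j$ for $j\in J$, and $cp-\gamma(w)\ge\min\{cx:x\in X_p\}$.*

*Proof.* With $I$ ranging over the cells of $J$, minimize $cd$ subject to

$$\pi_v^I\ge\pi_u^I\ \ (uv\in H),\qquad d_u=\sum_I|I|\pi_u^I\ \ (u\notin J),\qquad \pi_j^I=d_j+\psi_j^I\ \ (j\in J).$$

This linear program is feasible: take $p+d\in X_p$ and average $d_u+\psi(d_u+\theta)$ on each cell.

Given any feasible solution, cut the real line at the points $p_j+\mathbb Z$, $j\in J$, which repeats the cells periodically. Put $\zeta_u(\theta)=\pi_u^I+\mathrm{mid}(I)-\frac12$ when $\theta+p_u\in I$. These functions satisfy the hypotheses of Lemma 1 for $X_p$, and $\int_0^1\zeta=p+d$. Hence the optimal value is at least $\min_{X_p}cx-cp$.

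Write the optimal dual multipliers of the inequalities as $|I|w_e^I$. The dual constraints say that $w$ has the stated demand, and the dual value is $-\gamma(w)$. □

## 3 An Extended Formulation

A *relation* is a linear equation or inequality between functions on $S$ that holds at every point of $S$. A finite family $\mathcal R$ of relations defines a linear system. It has a variable $L(g)$ for each function $g$ that occurs, with $L(1)=1$, and its constraints are the relations with $g$ replaced by $L(g)$. We extend the symbol $L$ to linear combinations.

Let $Q$ be the set of vectors $L(q)+L(d)$ given by the solutions. Evaluation at a point of $S$ is a solution, so $Q$ contains all the points $q+d$.

Our family $\mathcal R$ consists of all valid instances of the relations invoked in this section. The point $p$ will be used to select instances, but $\mathcal R$ does not depend on $p$. We count the instances in Remark 8. All constants hidden in $\mathcal O(\cdot)$ are absolute.

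Assume $\mathrm{gap}(X)\ge\Gamma\ge\nu$, with $\Gamma$ to be chosen in Sect. 4. Let $\chi_e$ be the indicator that arc $e=uv$ is not tight at $q$. The first relations are

$$\chi_e\ge0,\qquad q_v-q_u-\ell_e\ge\Gamma\chi_e .\tag{4}$$

Fix a solution $L$ and put $\tau_e=L(\chi_e)$. Two nodes are *$\varepsilon$-close* if they are joined by a path in $H$ on which the $\tau_e$ sum to at most $\varepsilon$. We show that for close nodes $L$ behaves nearly as if $q$ were $p$.

### 3.1 Differences of Fractional Parts

Let $\lambda_{ij}=f(q_j-q_i)$, a function on $S$. Write $\langle\theta\rangle$ for the representative of $\theta$ modulo 1 in $[-\frac12,\frac12)$, and $\|\theta\|=|\langle\theta\rangle|$.

Cover $[1/D,1-1/D]$ with $\mathcal O(\log 2D)$ disjoint intervals, each of length at least $1/(32D)$ and at most $1/16$ of its distance from $\mathbb Z$. It suffices to cut each dyadic interval into 16 parts and to reflect about $\frac12$. These intervals and $\{0\}$ are the *classes*.

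A class $K$ is *far* for the pair $i,j$ if $\inf_{\theta\in K}\|\theta-\lambda^*_{ij}\|$ is positive and at least the length of $K$. Let $B_{ij}$ be the indicator that $\lambda_{ij}$ lies in a far class. Then

$$B_{ij}=0\quad\Longrightarrow\quad|\lambda_{ij}-\lambda^*_{ij}|\le\tfrac18\|\lambda_{ij}\|\le\min\{\tfrac1{16},\tfrac17\lambda^*_{ij}\}.\tag{5}$$

In particular, consider an expression in at most four terms $\pm\lambda_{ij}$ that is always an integer, such as $\lambda_{ij}+\lambda_{jh}-\lambda_{ih}$. When the corresponding $B$'s vanish, it has the same value as at $p$.

**Lemma 5.** *Let $i,j\in J$ be $\varepsilon$-close. Then $L(B_{ij})\le\varepsilon$. If $g:S\to[0,1]$ vanishes where $B_{ij}=1$, and the relations in the proof are included for $g$, then*

$$|L(g\lambda_{ij})-\lambda^*_{ij}L(g)|\le4\nu\lambda^*_{ij}\varepsilon .$$

*Proof.* Let $i=u_0,\dots,u_s=j$ be a simple path in $H$ whose arcs $e_1,\dots,e_s$ satisfy $\sum_a\tau_{e_a}\le\varepsilon$. Put $R=16\nu$ and fix a power of two $\mu\ge1$. For $u$ on the path let $\alpha_u$ be a multiple of $1/R$ nearest to $f(\mu(p_u-p_i))$, and define

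$$\rho_u=\langle\mu(q_u-q_i)-\alpha_u\rangle .$$

Its value $\rho_u^*$ at $q=p$ satisfies $|\rho_u^*|\le1/(2R)$. Let $F_a$ be the indicator of $|\rho_{u_a}|>a/R$. Note that $\rho_i=F_0=0$.

Take $u=u_{a-1}$, $v=u_a$ and $\delta=\rho_v^*-\rho_u^*$. Then $|\delta|\le1/R$ and $\delta=\langle\pm\mu\ell_{e_a}+\alpha_u-\alpha_v\rangle$, with the sign given by the direction of $e_a$. If $F_{a-1}=\chi_{e_a}=0$, then $\rho_v=\rho_u+\delta$ and $F_a=0$. So for any $g:S\to[0,1]$ we have the relations

$$gF_a\le gF_{a-1}+g\chi_{e_a},\qquad \pm(g\rho_v-g\rho_u-\delta g)\le2(F_{a-1}+\chi_{e_a}).$$

We sum them along the path, using the first one also with $g=1$, and obtain

$$L(gF_s)\le\sum_aL(g\chi_{e_a}),\qquad|L(g\rho_j)-\rho_j^*L(g)|\le2\nu\varepsilon .\tag{6}$$

Let $K$ be a far class, at distance $\beta$ from $\lambda^*_{ij}$ on the circle, and let $g_K$ be the indicator of $\lambda_{ij}\in K$. On $K$ the distance from $\lambda_{ij}^*$ lies in $[\beta,2\beta]$. Choose $\mu=1$ if $\beta>\frac18$, and otherwise choose $\mu$ with $\frac18<\mu\beta\le\frac14$.

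Where $g_K=1$ we then have $\|\mu(\lambda_{ij}-\lambda^*_{ij})\|>\frac18$, and hence $|\rho_j|>\frac1{16}\ge s/R$. Thus $g_K=g_KF_s$ is a relation, and (6) gives $L(g_K)\le\sum_aL(g_K\chi_{e_a})$. Summing over the far classes and using the relations $\sum_Kg_K\chi_e\le\chi_e$ yields $L(B_{ij})\le\varepsilon$.

Now let $g$ be as in the statement. If $\lambda^*_{ij}=0$, then $g\lambda_{ij}=0$ by (5). Otherwise choose $\mu$ with $\frac12\le\mu\lambda^*_{ij}<1$. By (5), $\mu g\lambda_{ij}=g\rho_j+\alpha_jg$ is a relation. Since $\mu\lambda^*_{ij}=\rho_j^*+\alpha_j$, (6) bounds the error by $2\nu\varepsilon/\mu\le4\nu\lambda^*_{ij}\varepsilon$. □

### 3.2 Averages over Cells

For $(q,d)\in S$ define the periodic functions

$$z_u(\theta)=d_u+\psi(d_u+\theta)=\lfloor d_u+\theta\rfloor-\theta+\tfrac12 .$$

The mean of $z_u$ is $d_u$, and $z_v\ge z_u$ when $uv$ is tight at $q$. The *profiles* are the functions

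$$z_u+1,\qquad\nu+1-z_u,\qquad z_v-z_u+(\nu+1)\chi_e\quad(e=uv).$$

They take values in $[0,2\nu+2]$.

A *window* $W$ is either the circle or an ordered pair $(i,j)$ of integer nodes. The pair stands for $[p_i,p_i+\lambda^*_{ij})$ at $p$, and for $[q_i,q_i+\lambda_{ij})$ at a point of $S$. A cell is a window through its ends.

Let $\zeta^W$ be the average of $\zeta$ on the second of these intervals, or $\zeta(q_i)$ if that interval is empty. This is a function on $S$. We include the relations $\zeta^W\ge0$ for all profiles, and $z_u^W=d_u$ when $W$ is the circle.

**Lemma 6.** *Let $I$ be a cell of a set $J'$ whose nodes are pairwise $\varepsilon$-close, and let $j\in J'$. Then $|L(z_j^I)-L(d_j)-\psi_j^I|=\mathcal O(\nu\varepsilon)$.*

*Proof.* If $I$ is the circle, the difference is zero. Otherwise let $I=(i,h)$. As $p_j$ is not interior to $I$,

$$\lambda^*_{ji}+\lambda^*_{ih}+\lambda^*_{hj}=1,\qquad\psi_j^I=\tfrac12-\lambda^*_{ji}-\tfrac12\lambda^*_{ih}.$$

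If $B_{ji}=B_{ih}=B_{hj}=0$, the first equation also holds at $q$, by (5). Since $z_j(\theta)=d_j+\psi(\theta-q_j)$, we get the relations

$$\pm\left(z_j^I-d_j-\tfrac12+\lambda_{ji}+\tfrac12\lambda_{ih}\right)\le2(B_{ji}+B_{ih}+B_{hj}).$$

For each of the pairs $(j,i)$ and $(i,h)$, apply Lemma 5 with $g=1-B$. Together with the relations $0\le\lambda-g\lambda\le B$, it gives $|L(\lambda)-\lambda^*|=\mathcal O(\nu\varepsilon)$. The result follows. □

In the next lemma it is essential that each $\varepsilon_s$ is multiplied by the length of its own cell, which may be exponentially small.

**Lemma 7.** *Let $I_1,\dots,I_a$ be disjoint cells contained in a cell $I_0$, possibly cells of different subsets of $J$. Let $\varepsilon_0,\dots,\varepsilon_a\ge0$ be such that, for all $s,s'$, every end of $I_s$ is $\max\{\varepsilon_s,\varepsilon_{s'}\}$-close to every end of $I_{s'}$. Then for every profile $\zeta$*

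$$\sum_{s=1}^a|I_s|L(\zeta^{I_s})\le|I_0|L(\zeta^{I_0})+\mathcal O(\nu^3)\max_{0\le s\le a}|I_s|\varepsilon_s .$$

*Proof.* Let $E$ be the maximum on the right. Divide $\zeta$ by $2\nu+2$, so that its values lie in $[0,1]$ and the error to be proved is $\mathcal O(\nu^2E)$. We may assume that $a\ge1$ and that none of $I_1,\dots,I_a$ is the circle. Then $a\le\nu$.

For a window $W$ let $M^W$ be the integral of $\zeta$ over its interval at $q$, and put $M^W_\kappa=\min\{M^W,\kappa\}$.

CLAIM 1: *If $2|I_s|\le\kappa\le4\nu|I_s|$, then $|L(M^{I_s}_\kappa)-|I_s|L(\zeta^{I_s})|=\mathcal O(\nu E)$.*

PROOF. For the circle the two functions coincide. Otherwise let $I_s=(i,j)$ and $g=(1-B_{ij})\zeta^{I_s}$. When $B_{ij}=0$, (5) gives $M^{I_s}=g\lambda_{ij}\le\kappa$. Hence

$$\pm(M^{I_s}_\kappa-g\lambda_{ij})\le\kappa B_{ij},\qquad0\le\zeta^{I_s}-g\le B_{ij}$$

are relations, and the claim follows from Lemma 5.

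Let $\kappa_s$ be the power of two in $[2|I_s|,4|I_s|)$. For a window $W$, consider those of $I_1,\dots,I_a$ that it contains at $p$. Let $\kappa(W)$ be their number times the largest of their $\kappa_s$, or zero if there are none.

Starting from $W=I_0$, we split every window that contains one of these cells at the longest such cell $I_s=(j,h)$. If $W=(i,l)$, the remaining windows are $W_1=(i,j)$ and $W_2=(h,l)$. If $W$ is the circle, only $W_1=(h,j)$ remains, and the term for $W_2$ below is omitted.

CLAIM 2: *At each split,*

$$L(M^{W_1}_{\kappa(W_1)})+L(M^{I_s}_{\kappa_s})+L(M^{W_2}_{\kappa(W_2)})\le L(M^W_{\kappa(W)})+\mathcal O(\nu E).$$

PROOF. Let $B$ be the sum of the indicators $B_{\cdot\cdot}$ of $W$ and of its parts. At $p$ the lengths of the parts add up to the length of $W$. If $B=0$, the same holds at $q$ by (5), and so $M^W$ is the sum of the integrals over the parts. Since $\kappa(W_1)+\kappa_s+\kappa(W_2)\le\kappa(W)$, we have the relation

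$$M^{W_1}_{\kappa(W_1)}+M^{I_s}_{\kappa_s}+M^{W_2}_{\kappa(W_2)}\le M^W_{\kappa(W)}+\kappa(W)B .$$

Each node involved is an end of $I_s$, of $I_0$, or of a cell used in an earlier split of a window containing $I_s$. All these cells are at least as long as $I_s$, and $\kappa(W)\le4\nu|I_s|$. Lemma 5 therefore gives $\kappa(W)L(B)=\mathcal O(\nu E)$, which proves the claim.

Adding the $a$ inequalities of Claim 2, and using the relation $M^{I_0}_{\kappa(I_0)}\le M^{I_0}_{\nu\kappa_0}$, we obtain

$$\sum_{s=1}^aL(M^{I_s}_{\kappa_s})\le L(M^{I_0}_{\nu\kappa_0})+\mathcal O(\nu^2E).$$

Now apply Claim 1 to each term. □

**Remark 8.** Each relation above is determined by its type and by a bounded number of parameters. Each parameter is one of the following:

- a node, an arc, a sign or a profile;
- a class, or the set of far classes of a pair;
- an integer between $0$ and $16\nu$;
- a power of two between $1/D$ and $8D$.

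Indeed, the $\alpha_u$ are multiples of $1/(16\nu)$ in $[0,1]$, and each cap $\kappa$ is an integer at most $\nu$ times a power of two. The multipliers $g$ are $1$, $g_K$, $1-B_{ij}$ and $(1-B_{ij})\zeta^I$. Only $\mathcal O(\log2D)$ sets of far classes occur, because the values of $\lambda^*_{ij}$ for which a given class is not far form an interval of the circle.

The numbers $\lambda^*_{ij}$, $|I|$ and $\psi_j^I$ are used only to combine constraints, and never as coefficients in them. Hence one family $\mathcal R$ serves all basic points $p$. It has polynomially many members in $\nu$, $m$ and $\log 2D$, and its coefficients have polynomial encoding size.

## 4 Exactness of the Formulation

Let $p$ minimize $cx$ over $P$, and let $w$ be the flow of Lemma 4. Number the arcs $e_1,\dots,e_{m'}$ of $H$ so that the totals $\omega_k=\int w_{e_k}$ are nonincreasing, and put $\omega_{m'+1}=0$.

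A slack on $e_k$ can only pay for errors of order $\omega_k$, and these totals may differ widely. We therefore rebuild $w$ in stages, so that the part built at stage $k$ is small and involves only the arcs $H_k=\{e_1,\dots,e_k\}$.

The *$k$-cells* of a node, or of an arc of $H_k$, are the cells of the set of integer nodes in its component of $(V,H_k)$. They refine the $(k-1)$-cells. A *$k$-flow* vanishes outside $H_k$ and is constant on the $k$-cells of each arc.

Let $\tilde w^k$ be the $k$-flow obtained from $w$ by deleting the arcs outside $H_k$ and averaging over the $k$-cells. Thus $\tilde w^0=0$ and $\tilde w^{m'}=w$.

**Lemma 9.** *There are $k$-flows $w^k$, $0\le k\le m'$, with $w^0=0$, such that*

1. *$w^k$ has the same demand as $\tilde w^k$, and $\gamma(w^k)\le\gamma(\tilde w^k)$;*
2. *$\sum_e\int|w_e^k-w_e^{k-1}|=\mathcal O(\nu^3m\,\omega_k)$ for $k\ge1$.*

*Proof.* We first compare $\tilde w^k$ with $w$.

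CLAIM 1: *Their demands differ by at most $2m\omega_{k+1}$ in the $L^1$-norm, and their costs by at most $2m\omega_{k+1}$.*

PROOF. Let $w'$ be the deleted part of $w$. Its total is at most $m\omega_{k+1}$. For $u\notin J$,

$$\partial_u\tilde w^k=c_u-h_u^k,\tag{7}$$

where $h_u^k$ is $\partial_uw'$ averaged over the $k$-cells of $u$. For $j\in J$ the demand changes by $-\int\partial_jw'$. This proves the first statement.

Deleting $w'$ changes the cost by at most $m\omega_{k+1}$, as $|\psi|\le\frac12$. Now take a component containing an integer node, and one of its $k$-cells $I$. On $I$ we have $\psi(\theta-p_j)-\psi_j^I=\mathrm{mid}(I)-\theta$ for every integer node $j$ of the component. So averaging on $I$ changes the cost by

$$\int_I(\theta-\mathrm{mid}(I))\sum_j\partial_j(w-w')\,d\theta .$$

The sum equals $\sum_u(\partial_uw'-c_u)$, taken over the other nodes of the component. The constants $c_u$ integrate to zero. What remains is at most $m\omega_{k+1}$ in absolute value, summed over all cells and components. This proves the claim.

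A $k$-flow is an ordinary flow in a finite network $N_k$. This network has a node for each $j\in J$ and a node $(u,I)$ for each $u\notin J$ and each $k$-cell $I$ of $u$. Each $e=uv\in H_k$ and each of its $k$-cells $I$ give an arc, which carries the integral of the flow over $I$. The unit cost of this arc is $\psi_v^I-\psi_u^I$, where terms for nodes outside $J$ are omitted. There are at most $\nu^2$ nodes.

CLAIM 2: *In $N_k$, with arcs traversed in either direction, every cycle has integer cost and every simple path has cost of absolute value at most $\nu$.*

PROOF. Costs vanish in components without integer nodes. In the others, give potential $p_j$ to $j$ and potential $\mathrm{mid}(I)-\frac12$ to $(u,I)$. Since $\psi_j^I\equiv p_j-\mathrm{mid}(I)+\frac12\pmod1$, each arc cost is a potential difference modulo 1. On a simple path, each integer node contributes at most 1 in absolute value. This proves the claim.

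Suppose that $w^{k-1}$ has been constructed. It is also a $k$-flow. Decompose $\tilde w^k-w^{k-1}$ conformally into simple paths and cycles of $N_k$. Adding any part of this decomposition to $w^{k-1}$ preserves nonnegativity. By Claim 1 the paths have total value at most $2m\omega_k$.

Add all the paths. The result has the demand of $\tilde w^k$, and by Claims 1 and 2 its cost is at most

$$\gamma(\tilde w^{k-1})+2\nu m\omega_k\le\gamma(\tilde w^k)+(2\nu+4)m\omega_k .$$

Adding all the cycles of negative cost as well would bring the cost down to at most $\gamma(\tilde w^k)$. Each such cycle has unit cost at most $-1$, so a portion of them of total value at most $(2\nu+4)m\omega_k$ is enough. Let $w^k$ be the resulting flow. Every path or cycle has at most $\nu^2$ arcs, which gives statement 2. □

We can now prove the result for general dual network sets.

**Theorem 10.** *There is an absolute constant $\Gamma_0$ such that, if $\mathrm{gap}(X)\ge\Gamma:=\Gamma_0\nu^6m^2$, then $\mathrm{conv}(X)=Q+\mathrm{rec}(P)$. In particular, $\mathrm{conv}(X)$ then has a compact extended formulation.*

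*Proof.* An objective that is unbounded below on $P$ is unbounded below on both polyhedra. Otherwise, let $p$ be an optimal basic point for the objective $c$. By Lemma 3, $Q$ contains a minimizer of $cx$ over $X$. So it is enough to show that every solution $L$ satisfies

$$cL(q)+cL(d)\ge\min\{cx:x\in X\}.$$

Put $T=\sum_k\omega_k\tau_{e_k}$. Integrating the demand of $w$ gives $cx=\sum_k\omega_k(x_{v_k}-x_{u_k})$, where $e_k=u_kv_k$. Hence by (4)

$$cL(q)\ge cp+\Gamma T.\tag{8}$$

Let $\varepsilon_k=\tau_{e_1}+\dots+\tau_{e_k}$. Nodes in the same component of $(V,H_k)$ are $\varepsilon_k$-close. Since the $\omega_k$ are nonincreasing, $\sum_k\omega_k\varepsilon_k\le mT$. With $\Delta^k=w^k-w^{k-1}$, Lemma 9 gives

$$\Theta:=\sum_k\varepsilon_k\sum_e\int|\Delta_e^k|=\mathcal O(\nu^3m^2T).$$

Let $Z_u^k$ be the step function equal to $L(z_u^I)$ on each $k$-cell $I$ of $u$. We estimate

$$\Sigma=\sum_k\sum_{e=uv}\int\Delta_e^k\,(Z_v^k-Z_u^k)=\sum_k\sum_u\int\partial_u\Delta^k\,Z_u^k$$

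from both sides.

CLAIM 1: $\Sigma\ge-\mathcal O(\nu^3\Theta)$.

PROOF. Fix an arc $e=uv$, its profile $\zeta=z_v-z_u+(\nu+1)\chi_e$, and a level $\eta>0$. Say that a $k$-cell $I$ of $e$ is *opened* at stage $k$ if $w_e^{k-1}\le\eta<w_e^k$ on $I$. Say that it is *closed* at stage $k$ if $w_e^k\le\eta<w_e^{k-1}$ on $I$.

Assign each closed cell to the most recently opened cell that contains it. Such a cell exists because $w^0=0$. Closed cells assigned to the same opened cell are disjoint, since a point must be reopened before it can be closed again.

Apply Lemma 7 to each opened cell and the cells assigned to it, using $\varepsilon_k$ for a cell of stage $k$. Summing gives

$$\sum_{\text{opened}}|I|L(\zeta^I)-\sum_{\text{closed}}|I|L(\zeta^I)\ge-\mathcal O(\nu^3)\sum_{\text{opened or closed}}|I|\varepsilon_k .$$

Integrating over $\eta$ turns this into

$$\sum_k\int\Delta_e^k\,\bigl(Z_v^k-Z_u^k+(\nu+1)\tau_e\bigr)\ge-\mathcal O(\nu^3)\sum_k\varepsilon_k\int|\Delta_e^k| .$$

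We have $\tau_e\le\varepsilon_k$ whenever $\Delta_e^k\ne0$, so the term $(\nu+1)\tau_e$ can be absorbed in the error. Summing over $e$ proves the claim.

CLAIM 2: $\Sigma\le cL(d)+\gamma(w)+\mathcal O(\nu\Theta+\nu^3m^2T)$.

PROOF. By Lemma 6, the integer nodes contribute

$$\sum_{j\in J}c_jL(d_j)+\gamma(w^{m'})$$

to $\Sigma$, up to an error $\mathcal O(\nu\Theta)$. Moreover $\gamma(w^{m'})\le\gamma(w)$.

For $u\notin J$, (7) gives $\partial_u\Delta^k=h_u^{k-1}-h_u^k$, with $h_u^0=c_u$ and $h_u^{m'}=0$. Also $Z_u^0=L(d_u)$. After summation by parts, the contribution of $u$ is

$$c_uL(d_u)+\sum_k\int h_u^{k-1}(Z_u^k-Z_u^{k-1}).$$

The function $h_u^{k-1}$ is constant on each $(k-1)$-cell $I$ of $u$, and $I$ is partitioned by $k$-cells. Lemma 7, applied to both profiles $z_u+1$ and $\nu+1-z_u$, gives

$$\Bigl|\int_I(Z_u^k-Z_u^{k-1})\Bigr|=\mathcal O(\nu^3|I|\varepsilon_k).$$

Since $\sum_{u\notin J}\int|h_u^{k-1}|\le2m\omega_k$, these terms total $\mathcal O(\nu^3m\sum_k\omega_k\varepsilon_k)=\mathcal O(\nu^3m^2T)$. This proves the claim.

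The two claims give $cL(d)\ge-\gamma(w)-\mathcal O(\nu^6m^2T)$, where the constant does not depend on $\Gamma$. Choose $\Gamma_0\ge1$ larger than this constant and add (8). We obtain $cL(q)+cL(d)\ge cp-\gamma(w)$, which is at least the minimum over $X$ by Lemmas 4 and 3.

Compactness follows from Remark 8, as $\mathrm{rec}(P)$ is described by $m$ inequalities. □

## 5 The Intersection Set and Its Version with Flows

Only the inequalities between $\sigma$ and $u$ enter the gap, because the remaining ones can be attached as bridges.

**Theorem 11.** *There is an absolute constant $\Gamma_1$ such that, for all rational $b$ and $C>0$ satisfying $\mathrm{gap}(b)\ge\Gamma_1n^{10}C$, both $\mathrm{conv}(X^{\mathrm I})$ and $\mathrm{conv}(X^{\mathrm{IF}})$ have compact extended formulations.*

*Proof.* Scale to $C=1$. For $X^{\mathrm I}$ put $u=r+y$ and consider

$$\sigma_k+u_t\ge b_{kt},\qquad\sigma_k+g_k\ge0,\qquad u_t\ge y_t,\qquad g,y\text{ integer}.$$

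This is a dual network set in the variables $-\sigma,u,g,y$, with $\nu=\mathcal O(n)$ and $m=\mathcal O(n^2)$. The arcs of the last two families are bridges, so they are tight at every basic point. The gap of the set is therefore $\mathrm{gap}(b)$, and Theorem 10 applies for a suitable $\Gamma_1$. By Corollary 2, adding $g=\mathbf 0$ and $y\ge\mathbf 0$ gives the convex hull of $X^{\mathrm I}$.

For $X^{\mathrm{IF}}$ put $u=r+x$ and $v=r+y$. Let $Y$ be the set

$$\sigma_k+u_t\ge b_{kt},\quad\sigma_k+g_k\ge0,\quad u_t\ge g'_t,\quad v_t\ge u_t,\quad v_t\ge y_t,$$

with $g,g',y$ integer, $g=\mathbf 0$, $g'=\mathbf 0$ and $y\ge\mathbf 0$. By the same argument, $\mathrm{conv}(Y)$ has a compact formulation. The set $X^{\mathrm{IF}}$ is the part of $Y$ where $x\ge\mathbf 0$, that is, where $v\le u+y$.

Take a convex combination of points of $Y$ whose average satisfies $v\le u+y$. In each of these points, $v_t$ may be reset to any value in the nonempty interval $[\max\{u_t,y_t\},\,u_t+y_t]$. The average of $v_t$ lies between the averages of the two endpoints, so we can do this without changing it. Hence $\mathrm{conv}(X^{\mathrm{IF}})$ is obtained by adding $v\le u+y$ to $\mathrm{conv}(Y)$. □

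## 6 Intersection Sets with a Large Gap and Many Fractional Parts

We finally show that Theorem 11 applies where no polynomial list exists. Throughout this section $C=1$ and $b$ is an $n\times n$ matrix.

**Remark 12.** Assume that all entries of $b$ are positive. Take a minimal face of $E(b)$ and its point $(\sigma,u)$ with $\min_k\sigma_k=0$. Then $u>\mathbf 0$, and $(\sigma,u,\mathbf 0)$ is a vertex of the face $y=\mathbf 0$ of $\mathrm{conv}(X^{\mathrm I})$.

Our first family has the same fractional parts as the exponential example of [2]. Only integers of polynomial magnitude are added.

**Theorem 13.** *Let $N=\lceil\Gamma_1n^{10}\rceil$ and $b_{kt}=Nkt+3^{(t-1)n+k}/3^{n^2+1}$. Then $\mathrm{conv}(X^{\mathrm I})$ has a compact extended formulation, although $\sigma_n$ takes at least $\binom{2n-2}{n-1}$ distinct fractional parts at its vertices.*

*Proof.* Each unit square of the matrix satisfies

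$$b_{kt}+b_{k+1,t+1}-b_{k,t+1}-b_{k+1,t}\ge N .$$

So two entries $(k,t')$ and $(k',t)$ with $k<k'$ and $t<t'$ cannot both be tight. The tight entries on a minimal face of $E(b)$ therefore form a monotone staircase from $(1,1)$ to $(n,n)$.

Conversely, solve the equations of any such staircase. The slack of every other entry is the sum of the above quantities over the unit squares between that entry and the staircase, and is at least $N$. Thus every staircase defines a minimal face, $\mathrm{gap}(b)\ge N$, and Theorem 11 applies.

Let the staircase pass from row $k$ to row $k+1$ in column $t_k$. Then $\sigma_{k+1}-\sigma_k=b_{k+1,t_k}-b_{kt_k}>0$. At the vertex of Remark 12 we have $\sigma_1=0$ and

$$f(\sigma_n)=\frac2{3^{n^2+1}}\sum_{k=1}^{n-1}3^{(t_k-1)n+k}.$$

The ternary expansion determines the sequence $1\le t_1\le\dots\le t_{n-1}\le n$, and there are $\binom{2n-2}{n-1}$ such sequences. □

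### 6.1 Random Right-Hand Sides

**Theorem 14.** *Let $M\ge n^{3n}$ be an integer, and let the integer parts of the $b_{kt}$ be independent and uniform in $\{1,\dots,M\}$.*

1. *With probability $1-\mathcal O(n^{10-n})$, for every choice of rational fractional parts, $\mathrm{conv}(X^{\mathrm I})$ and $\mathrm{conv}(X^{\mathrm{IF}})$ have compact extended formulations.*
2. *Suppose that the fractional parts are drawn independently and uniformly from $\{0,1/M,\dots,(M-1)/M\}$. Then, with probability $1-o(1)$, the variables $\sigma_k$ take at least $2^{\lfloor n^{1/4}\rfloor}$ distinct fractional parts at the vertices of $\mathrm{conv}(X^{\mathrm I})$.*

*Proof.* 1. There are at most $2n^{2n}$ cycles in $K_{n,n}$. On each of them, the alternating sum of the integer parts has absolute value below $\Gamma_1n^{10}+n$ with probability $\mathcal O(n^{10}/M)$. The fractional parts change this sum by less than $n$. So (3) holds with the stated probability, and Theorem 11 applies.

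2. Put $s=\lfloor n^{1/4}\rfloor$ and $\epsilon=n^{-2/3}$. Call an entry *high* if it is at least $M+1-\epsilon M$, and *large* if it is at least $M+1-2s\epsilon M$. By binomial tail bounds, the following hold with probability $1-o(1)$:

- Every row and every column has at least $n^{1/3}/2$ high entries.
- For any two distinct rows, or two distinct columns, at most $\log n$ positions are high in the first and large in the second. (The expected number is $\mathcal O(n^{-1/12})$.)

Starting from a fixed row $k_0$, build a simple path $k_0,t_1,k_1,\dots,t_s,k_s$ of high entries such that no other entry in its rows and columns is large, within the submatrix they span. At each step only $\mathcal O(s\log n)=o(n^{1/3})$ of the high entries are excluded. So for large $n$ there are at least $4^s$ such paths.

Solve the equations along one of them. Consecutive values of $\sigma$ differ by at most $\epsilon M$, so $\sigma_{k_i}+u_{t_j}\ge M+1-(s+1)\epsilon M$ for all $i,j$. Thus all inequalities of the submatrix hold. Giving large values to the other variables, we see that the path is tight on a nonempty face of $E(b)$, and hence on a minimal face. By Remark 12, its alternating sum equals $\sigma_{k_s}-\sigma_{k_0}$ at a vertex of $\mathrm{conv}(X^{\mathrm I})$.

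In $K_{n,n}$ there are at most $n^{4s}$ pairs of distinct paths of this length starting at $k_0$. For each pair, the two sums agree modulo 1 with probability at most $1/M$. So with probability $1-o(1)$ the differences $\sigma_k-\sigma_{k_0}$ take at least $4^s$ values modulo 1 at the vertices. This requires at least $2^s$ fractional parts. □

## References

1. Conforti, M., Di Summa, M., Eisenbrand, F., Wolsey, L. A.: Network formulations of mixed-integer programs. Math. Oper. Res. **34** (2009) 194–209
2. Conforti, M., Di Summa, M., Wolsey, L. A.: The intersection of continuous mixing polyhedra and the continuous mixing polyhedron with flows. In: IPCO 2007, LNCS **4513**, Springer (2007) 352–366
3. Di Summa, M., Wolsey, L. A.: Mixing sets linked by bidirected paths. SIAM J. Optim. **21** (2011) 1594–1613
4. Gomory, R. E.: On the relation between integer and noninteger solutions to linear programs. Proc. Natl. Acad. Sci. USA **53** (1965) 260–265
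5. Hrubeš, P.: On ε-sensitive monotone computations. Comput. Complexity **29** (2020) article 6
6. Meyer, R. R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Math. Program. **7** (1974) 223–235
7. Miller, A. J., Wolsey, L. A.: Tight formulations for some simple mixed integer programs and convex objective integer programs. Math. Program. B **98** (2003) 73–88
8. Sherali, H. D., Adams, W. P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3** (1990) 411–430
9. Van Vyve, M.: The continuous mixing polyhedron. Math. Oper. Res. **30** (2005) 441–452
10. Yu, Q., Küçükyavuz, S.: Convexification of classes of mixed-integer sets with L♮-convexity. arXiv:2511.19754 (2025)
11. Zambelli, G.: Mixed-integer dual network problems are solvable in strongly polynomial time. arXiv:2611.14045 (2026)
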